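\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}
\title{On barycentric weights with Lebesgue constants of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, the smallest Lebesgue constant of the second barycentric formula at $n+1$ equally spaced nodes, among the real weights that reproduce polynomials of degree $d$ and produce no poles in the interval. Explicit weights attain this order. Their Lebesgue constant is $\frac2\pi\log n+O(1)$ for $d\le\sqrt{2n\log\log n}$, whereas that of the Floater--Hormann weights grows exponentially with $d$. For arbitrary nodes, $d\ge2$ and $n-d$ even, we give weights that are optimal up to a factor polynomial in $n$ and in the mesh ratio.
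\end{abstract}

\section{Introduction}

We study the choice of the weights $w_k$ in the second barycentric formula
\begin{equation}\label{bar}
q(x;\bx,\by,\bw):=\left.\sum_{k=0}^n\frac{w_ky_k}{x-x_k}\right/\sum_{k=0}^n\frac{w_k}{x-x_k}
\end{equation}
when the nodes $x_0<\dots<x_n$ are given. Two requirements compete:
\begin{itemize}
\item[(i)] For accuracy, we want \eqref{bar} to reproduce the polynomials of a high degree $d$.
\item[(ii)] For stability, we want a small Lebesgue constant $\Lambda$. Mascarenhas and Camargo \cite{MC} proved that this makes \eqref{bar} backward stable.
\end{itemize}
This article asks how large $d$ can be before the hypothesis of \cite{MC} fails for every choice of weights. The problem of finding better weights is also raised in \cite{Masc}.

At equally spaced nodes the standard choice is due to Floater and Hormann \cite{FH}, who extended a construction of Berrut \cite{Berrut}. For $1\le d<n/2$ their weights satisfy
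\begin{equation}\label{fh}
2^{-d-2}\binom{2d+1}{d}\log\Big(\frac nd-1\Big)\le\Lambda\le2^{d-1}(2+\log n),
\end{equation}
see \cite{BDHK}, and \cite{HKD} for quasi-equispaced nodes. Thus $d$ must remain bounded if $\Lambda$ is to be $O(\log n)$, and letting $d$ grow as in \cite{GK} is expensive. Several remedies have been proposed. The extended interpolants of \cite{Klein} rely on an extrapolation step, which was found to be unstable in \cite{CM}. The interpolants of \cite{Mason} and \cite{TV} are no longer of the form \eqref{bar}, and their conditioning still deteriorates exponentially with the degree reproduced (numerically in \cite{Mason}). Within the form \eqref{bar}, Berrut and Mittelmann \cite{BM} minimize $\Lambda$ numerically, and Zhao and Xiang \cite{ZX} avoid exponential growth in $n$ by means of potential theory, in both cases without prescribing $d$.

Some deterioration is unavoidable. Coppersmith and Rivlin \cite{CR} showed that a polynomial of degree $d$ bounded by one at the nodes can be as large as $\exp(cd^2/n)$ between them. This is the basis of the impossibility theorem of Platte, Trefethen and Kuijlaars \cite{PTK}; see \cite{Rakh} and \cite{APS} for refinements. Polynomial least squares comes within a factor $\sqrt{n+1}$ of the resulting barrier \cite{APS}, but it does not interpolate.

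Our conclusion is that the formula \eqref{bar} itself reaches the barrier. At equally spaced nodes, with $n-d$ even, weights given by a three-term recurrence make it as well conditioned as any procedure that reproduces degree $d$, apart from an absolute factor and an additive term $\frac2\pi\log n$. That term is necessary for all weights. For $d\le n^{3/4}$ the factor $2^d$ in \eqref{fh} is replaced by at most a constant times $\exp(d^2/2n)$. For example, with $n=10^4$ and $d=200$ these two exponentials are $2^{200}$ and $e^2$.

We measure accuracy by the degree reproduced, and $d$ is meant to grow with $n$. We do not claim the rate $O(n^{-d-1})$ that the Floater--Hormann interpolants have for fixed $d$.

Section \ref{sec_upper} defines the weights, states the upper bounds and applies them to convergence and backward stability. Section \ref{sec_lower} proves the lower bounds. Section \ref{sec_proofs} analyzes the new weights and ends with the proof of the main theorem.

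\section{Upper bounds on the Lebesgue constant}\label{sec_upper}

We write $\cP_d$ for the real polynomials of degree at most $d$. The symbols $O$, $\lesssim$, $\gtrsim$ and $\asymp$ involve absolute constants only. Real weights are \emph{admissible} if they are nonzero and the denominator of \eqref{bar} does not vanish between consecutive nodes. They are \emph{exact of degree $d$} if \eqref{bar} reproduces $\cP_d$.

Let $\ell(x):=\prod_k(x-x_k)$ and $\lambda_k:=1/\ell'(x_k)$, and let $\ell_k$ be the Lagrange polynomials. Every $\bw$ can be written as $w_k=\lambda_kQ(x_k)$ for a unique $Q\in\cP_n$. The denominator of \eqref{bar} is then $Q/\ell$, and the numerator is $1/\ell$ times the polynomial in $\cP_n$ that interpolates the values $y_kQ(x_k)$. Hence $\bw$ is admissible if and only if $Q$ has no zeros in $[x_0,x_n]$, and it is then exact of degree $d$ if and only if $\deg Q\le n-d$. The Lebesgue function and constant are
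\begin{equation}\label{leb}
L(x):=\sum_{k=0}^n\frac{|\ell_k(x)Q(x_k)|}{|Q(x)|},\qquad
\Lambda_{\bx,\bw}:=\max_{x_0\le x\le x_n}L(x).
\end{equation}
Let $\Lambda^*_{\bx,d}$ be the infimum of $\Lambda_{\bx,\bw}$ over the admissible weights that are exact of degree $d$, and let
\[
B_{\bx,d}:=\max\Big\{|p(x)|:\ x\in[x_0,x_n],\ p\in\cP_d,\ \max_k|p(x_k)|\le1\Big\}.
\]
Every procedure that recovers $\cP_d$ from its values at the nodes, linear or not, amplifies some data by the factor $B_{\bx,d}$. In particular $B_{\bx,d}\le\Lambda^*_{\bx,d}$.

For equally spaced nodes we write $\Lambda^*_{n,d}$ and $B_{n,d}$. These numbers are invariant under affine maps, so in the proofs we take $x_k=k$. Suppose that
\begin{equation}\label{setting}
n\ge2,\qquad1\le d\le n,\qquad n-d=2m\ \text{ is even},
\end{equation}
and put $N:=n-1$ and $\nu:=d-1$. Define
\begin{equation}\label{rec}
\phi(0):=1,\qquad(N-k)\phi(k+1)=\nu\phi(k)-k\phi(k-1)\quad(0\le k<N).
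\end{equation}
The \emph{Krawtchouk weights} are
\begin{equation}\label{weights}
w_k:=(-1)^k\left[\binom Nk\phi(k)^2+\binom N{k-1}\phi(k-1)^2\right],\qquad0\le k\le n,
\end{equation}
where $\binom N{-1}=\binom Nn=0$. They are rational numbers and cost $O(n)$ arithmetic operations. For $d=n$ they are the polynomial weights $(-1)^k\binom nk$. For $n=6$ and $d=4$ they are proportional to $(5,-14,11,-4,11,-14,5)$. Finally, define
\[
t:=1+\frac{d^2}n,\qquad\Theta:=\frac{2^n}{\binom nm\sqrt{nt}\,\log(1+t)}.
\]
By Stirling's formula,
\begin{equation}\label{theta}
\Theta\asymp\frac{\exp(d^2/2n)}{\sqrt t\,\log(1+t)}\qquad\text{for }d\le n^{3/4}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm_main}
There are absolute constants $c,C>0$ with this property. If the nodes are equally spaced and \eqref{setting} holds, then the Krawtchouk weights $\bw$ are admissible and exact of degree $d$, their interpolants have no real poles, and
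\[
\max\Big\{\frac2\pi\log n-1,\ c\,\Theta\Big\}\le\Lambda^*_{n,d}\le\Lambda_{\bx,\bw}
\le\max\Big\{\frac2\pi\log n+C,\ C\,\Theta\Big\}.
\]
Moreover $c\,\Theta\le B_{n,d}$, so that $\Lambda_{\bx,\bw}\asymp\log n+B_{n,d}$. If instead $0\le d<n$ and $n-d$ is odd, then $\Lambda^*_{n,d}=\Lambda^*_{n,d+1}$.
\end{theorem}

The only case left out is $d=0$ with $n$ even, and there $\frac2\pi\log n-1\le\Lambda^*_{n,0}\le\Lambda^*_{n,2}$ by Theorem \ref{thm_log} below. The order of $\Lambda^*_{n,d}$ is thus known for all $0\le d\le n$. At $d=n$ we recover the classical order $2^n/(n\log n)$ of polynomial interpolation \cite{TW}.

The first corollary locates the largest degree for which equally spaced nodes are as well conditioned as the Chebyshev points.

\begin{corollary}\label{cor_threshold}
Let $x_k=-1+2k/n$ and $n\ge16$, assume \eqref{setting} and let $\bw$ be the Krawtchouk weights. If $d\le\sqrt{2n\log\log n}$, then $\Lambda_{\bx,\bw}=\frac2\pi\log n+O(1)$, and
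\[
\max_{|x|\le1}|f(x)-q(x;\bx,f(\bx),\bw)|\lesssim\frac{r^{-d}\log n}{r-1}
\]
for every $f$ that is analytic and bounded by one inside the Bernstein ellipse with parameter $r>1$. On the other hand, if $\eta>0$ is fixed and $d\ge\sqrt{(2+\eta)n\log\log n}$, then $\Lambda^*_{n,d}/\log n\to\infty$ as $n\to\infty$.
\end{corollary}

\pf{Corollary \ref{cor_threshold}}
In the first range, \eqref{theta} gives $\Theta\lesssim\sqrt{\log n}$ if $t\le\log\log n$, and $\Theta\lesssim\log n/\sqrt{\log\log n}$ otherwise. So $\Theta=o(\log n)$ and Theorem \ref{thm_main} gives the value of $\Lambda_{\bx,\bw}$. The error is at most $1+\Lambda_{\bx,\bw}$ times the distance from $f$ to $\cP_d$, which is at most $2r^{-d}/(r-1)$ by Bernstein's theorem. The last claim follows from \eqref{theta} with $d=\sqrt{(2+\eta)n\log\log n}+O(1)$, because $\Lambda^*_{n,d}$ is nondecreasing in $d$.\qed

\medskip
The second corollary takes rounding into account, in the usual model with machine precision $\epsilon$ and no underflow or overflow. Its hypothesis on the weights holds if \eqref{weights} is evaluated exactly and then rounded.

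\begin{corollary}\label{cor_backward}
Let $\bx$ and $\bw$ be as in Corollary \ref{cor_threshold}, with $d\le\sqrt{2n\log\log n}$, and let $\epsilon n\log n$ be smaller than a suitable absolute constant. Let $\hat\bx,\hat\bw,\by$ be floating point vectors with $\hat x_0=-1$, $\hat x_n=1$, $|\hat x_k-x_k|\le\epsilon$ and $|w_k-\hat w_k|\le n\epsilon|\hat w_k|$. For every floating point number $\hat x\in[-1,1]$ there are $x\in[-1,1]$ and $\tilde\by$ such that
\[
\mathrm{fl}\big(q(\hat x;\hat\bx,\by,\hat\bw)\big)=q(x;\bx,\tilde\by,\bw),\quad
|x-\hat x|\le\epsilon,\quad|\tilde y_k-y_k|\lesssim\epsilon n\log n\,|y_k|.
\]
\end{corollary}

\pf{Corollary \ref{cor_backward}}
Write $\Lambda=\Lambda_{\bx,\bw}$ and
\[
\delta:=\max_{j\ne k}\Big|\frac{x_j-x_k}{\hat x_j-\hat x_k}-1\Big|,\qquad
Z:=\frac{\max_k|w_k/\hat w_k-1|+(n+2)\epsilon}{1-(n+2)\epsilon}.
\]
Theorem 1 of \cite{MC} states that, if $(2n+5)\epsilon<1$ and $(\delta+Z)\Lambda+Z<1$, then the identity above holds with $|x-\hat x|\le\|\bx-\hat\bx\|_\infty$ and $\tilde y_k=y_k(1+\alpha_k)(1+\beta_k)$, where
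\[
|\alpha_k|\le\frac{(1+\Lambda)(\delta+Z)}{1-Z-(\delta+Z)\Lambda},\qquad
|\beta_k|\le\frac{(2n+5)\epsilon}{1-(2n+5)\epsilon}.
\]
In our case $\delta\le n\epsilon/(1-n\epsilon)$, $Z\lesssim n\epsilon$ and $\Lambda\lesssim\log n$.\qed

\medskip
This is the order of backward error obtained in \cite[Corollary 2]{MC} for the Chebyshev points.

For general nodes we use a different construction. Let $p_0,\dots,p_m$ be the orthonormal polynomials for the inner product $\sum_k|\lambda_k|f(x_k)g(x_k)$. The \emph{Christoffel weights} are
\begin{equation}\label{christoffel}
w_k:=\lambda_k\sum_{i=0}^mp_i(x_k)^2.
\end{equation}

\begin{theorem}\label{thm_general}
Let $x_0<\dots<x_n$ be arbitrary, and let $\rho$ be the ratio of the largest to the smallest gap $x_{k+1}-x_k$. If $2\le d\le n$ and $n-d=2m$, then the Christoffel weights are admissible and exact of degree $d$, their interpolants have no real poles, and
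\[
B_{\bx,d}\le\Lambda_{\bx,\bw}\le20\rho^3d^4(3+\log n)\,B_{\bx,d}.
\]
If in addition $8\rho d^2\le n$, then $\Lambda_{\bx,\bw}\le20\rho^3(3+\log n)$.
\end{theorem}

Hence these weights have the best possible exponential growth rate whenever $\log\rho=o(n)$. For bounded $\rho$ they combine a logarithmic Lebesgue constant with a degree of order $\sqrt n$.

\section{Lower bounds on the Lebesgue constant}\label{sec_lower}

In this section $x_k=k$. We write $\sinc x:=\sin(\pi x)/(\pi x)$ and define $\binom nx$ through the gamma function, so that
\begin{equation}\label{binom}
\binom nx=\frac{\sin\pi x}\pi\,\frac{n!}{x(1-x)\cdots(n-x)}.
\end{equation}
Given admissible weights, we may assume that $Q>0$ on $[0,n]$, and we put $U(x):=\binom nxQ(x)$. The weights are proportional to $(-1)^kU(k)$. Lagrange's formula for $Q$ and \eqref{leb} become
\begin{equation}\label{sampling}
U(x)=\sum_{k=0}^nU(k)\sinc(x-k),\qquad
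L(x)=\frac1{U(x)}\sum_{k=0}^nU(k)\,|\sinc(x-k)|.
\end{equation}

\begin{theorem}\label{thm_log}
At equally spaced nodes, all admissible weights satisfy $\Lambda_{\bx,\bw}\ge\frac2\pi\log n-1$.
\end{theorem}

\pf{Theorem \ref{thm_log}}
Let $\xi_j:=j+\frac12$ for $0\le j<n$, $b(x):=x(n-x)$ and
\[
I_k:=\sum_jb(\xi_j)|\sinc(\xi_j-k)|,\qquad J_k:=\sum_jb(\xi_j)\sinc(\xi_j-k).
\]
Multiply $L(\xi_j)\le\Lambda_{\bx,\bw}$ by $b(\xi_j)U(\xi_j)$ and sum over $j$. By \eqref{sampling} we get $\sum_kU(k)I_k\le\Lambda_{\bx,\bw}\sum_kU(k)J_k$. Hence $I_k\le\Lambda_{\bx,\bw}J_k$ for some $k$.

We now use $b(\xi)=b(k)+(\xi-k)(n-k-\xi)$. Since the midpoint rule is exact for linear functions,
\[
\pi I_k=b(k)\sum_j\frac1{|\xi_j-k|}+\frac{n^2}2-3b(k).
\]
The sum is at least $\log(2k+1)+\log(2n-2k+1)$, which exceeds $\log b(k)$. Also $b\log(b/n^2)\ge-n^2/e$ for $b\ge0$. Therefore
\[
\pi I_k\ge(2\log n-3)\,b(k)+n^2/8.
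\]
On the other hand, $\sum_j\sinc(\xi_j-k)$ consists of two partial sums of the Leibniz series, and is at most $1+\frac1{\pi(k+1/2)}+\frac1{\pi(n-k+1/2)}$. Moreover $|\sum_j(-1)^j(n-k-\xi_j)|\le n/2$. It follows that
\[
J_k\le b(k)+\frac{3n}{2\pi}.
\]
Since $n/12\ge(2\log n-3)/\pi$ for all $n$, we conclude that $\Lambda_{\bx,\bw}\ge(2\log n-3)/\pi$.\qed

\medskip
The next lemma is used here and in Section \ref{sec_proofs}.

\begin{lemma}\label{lem_zeros}
Let $g$, with $g(0)=1$, be an orthogonal polynomial of degree at most $M$ for positive weights on $\{0,\dots,M\}$. Let $z_1$ be its smallest zero, with $z_1=\infty$ if $g$ is constant. Then $\log g$ is concave on $(-\infty,z_1)$. If $g(0),\dots,g(j)$ are positive, then $z_1>j$. If $z_1\ge1$, then
\[
g(x)\asymp g(-1)^{-x}\qquad\text{for }-1\le x\le\min\{4,\,z_1-\tfrac12\}.
\]
\end{lemma}

\pf{Lemma \ref{lem_zeros}}
The zeros $z_1<z_2<\cdots$ are simple and lie in $(0,M)$, and there is an integer strictly between any two of them \cite[Theorems 3.3.1 and 3.41.2]{Szego}. This gives the first two claims. If $z_1\ge1$, it also gives $z_i\ge i$. In the stated range $\log(1-x/z_i)=-x/z_i+O(z_i^{-2})$, and so $\log g(x)=-x\sum_i1/z_i+O(1)$.\qed

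\medskip
The bounds of \cite{CR} leave the constant in the exponent undetermined, and we need the following more precise one.

\begin{theorem}\label{thm_B}
If \eqref{setting} holds, then $B_{n,d}\gtrsim\Theta$.
\end{theorem}

\pf{Theorem \ref{thm_B}}
For bounded $t$ the claim follows from $B_{n,d}\ge1$ and \eqref{theta}. So we assume that $t$ exceeds a large absolute constant.

Put $M:=n+1$, $D:=d(d+1)\ge10M$ and $A(x):=x(M+1-x)$. Consider the discrete Chebyshev polynomial
\[
h(x):={}_3F_2(-d,d+1,-x;1,-M;1).
\]
We use the following facts \cite[Section 9.5]{KLS}. The polynomial $h$ has degree $d$ and is orthogonal to $\cP_{d-1}$ for unit weights on $\{0,\dots,M\}$. It satisfies $h(0)=1$, $h(M-x)=(-1)^dh(x)$ and
\begin{equation}\label{hahn}
f_{k+1}=f_k-Dh(k),\qquad\text{where }f_k:=A(k)\big(h(k)-h(k-1)\big).
\end{equation}
The three-term recurrence gives
\begin{equation}\label{moment}
\sum_{k=0}^M(M-2k)^2h(k)^2=(r_d+r_{d+1})\sum_{k=0}^Mh(k)^2,\quad
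r_j:=\frac{j^2((M+1)^2-j^2)}{4j^2-1}.
\end{equation}
By the Chu--Vandermonde identity,
\[
H:=h(-1)=\prod_{i=1}^d\frac{M+1+i}{M+1-i}\ge\exp\Big(\frac D{M+1}\Big).
\]

Our test polynomial is $P(x):=h(x)+h(x+1)$. Put
\[
S:=\sum_{k=0}^M\frac{h(k)^2}{k+1},\qquad u_k:=(-1)^kh(k),\qquad\Delta_k:=u_k-u_{k-1},
\]
so that $|P(k-1)|=|\Delta_k|$. Equation \eqref{hahn} can be written as
\begin{equation}\label{delta}
A(k+1)\Delta_{k+1}=A(k)\Delta_k+c_ku_k,
\end{equation}
where $c_k:=D-2A(k)-2A(k+1)=D-2M-4k(M-k)$. Let $k_1$ be the first index with $c_{k_1}<0$. Then $3\le k_1\le M/2$. By induction, for $1\le k\le k_1$ we have $0\le\Delta_k<u_k$, and $A(k)\Delta_k$ is nondecreasing in $k$.

\emph{Step 1: $P$ is large between the first two nodes.}
Define $g\in\cP_M$ by $\binom Mkg(k)=u_k$ for $0\le k\le M$. The functional $\sum_k(-1)^k\binom Mkp(k)$ vanishes on $\cP_{M-1}$ but not on $x^M$. The orthogonality of $h$ therefore gives $\deg g\le M-d$. Applying the functional to $p=hr$ with $\deg r<M-d$ shows that $g$ is the orthogonal polynomial of degree $M-d$ for the weights $\binom Mk^2$. (This is the duality discussed in \cite{Borodin}.) Now $g(0)=1$, the values $g(1),g(2),g(3)$ are positive, and $g(1)=(D/M-1)/M\asymp t/n$. Lemma \ref{lem_zeros} yields
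\[
g(-1)\asymp n/t,\qquad\binom Mxg(x)\asymp t^x\quad(0\le x\le2).
\]
Orthogonality and \eqref{sampling} give
\begin{equation}\label{second}
\sum_{k=0}^M\frac{h(k)^2}{x-k}=h(x)\sum_{k=0}^M\frac{h(k)}{x-k}
=h(x)\,\frac\pi{\sin\pi x}\binom Mxg(x).
\end{equation}
Letting $x\to-1$ and using \eqref{binom}, we find $S=Hg(-1)/(M+1)\asymp H/t$. In particular $S\gtrsim e^{t/2}/t$. Now apply \eqref{second} at $x:=1/\log t$ and at $x+1$:
\[
|h(x)|\gtrsim x\Big(S-1-\frac1x\Big),\qquad
|h(x+1)|\lesssim\frac xt\Big(\frac{h(1)^2}x+S\Big).
\]
Since $|h(1)|\lesssim t$ and $t$ is large, it follows that
\begin{equation}\label{large}
|P(x)|\gtrsim S/\log t.
\end{equation}

\emph{Step 2: $P$ is small at the nodes.}
We claim that
\begin{equation}\label{small}
\Delta_k^2\lesssim S\sqrt{(m+1)/n}\qquad(1\le k\le M).
\end{equation}
By symmetry we may assume $k\le(M+1)/2$. Let
\begin{align*}
F(k)&:=f_k^2+DA(k)h(k)h(k-1)\\
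&\phantom{:}=A(k)\Big[\Big(A(k)-\frac D4\Big)\big(h(k)-h(k-1)\big)^2+\frac D4\Delta_k^2\Big].
\end{align*}
By \eqref{hahn}, both $F(k)-DA(k)h(k)^2$ and $F(k+1)-DA(k+1)h(k)^2$ equal $f_kf_{k+1}$. Since $F(0)=0$, we obtain $F(k)=D\sum_{i<k}(M-2i)h(i)^2$.

Suppose first that $k\ge k_1$. Then $c_k<0$, that is, $D/4-A(k)<(M-2k)/2$. In particular $A(k)\ge D/5$. The term containing $A(k)-D/4$ in $F(k)$ is negative only if $4/D<1/A(k)$, and so
\[
\Delta_k^2\le\frac5{A(k)}\sum_{i\le k}|M-2i|\,h(i)^2.
\]
If $d\le n/2$, we use $A(k)\ge kM/2$ to get $\Delta_k^2\le20S$, which is \eqref{small} because $m\ge n/4$. If $d>n/2$, then $A(k)\gtrsim n^2$, and \eqref{small} follows from the Cauchy--Schwarz inequality, \eqref{moment}, $r_d+r_{d+1}\lesssim n(m+1)$ and $\sum_ih(i)^2\le(M+1)S$.

Suppose now that $1\le k<k_1$. Note that $A(k_1)\le D/2$, because $c_{k_1-1}\ge0$. If $A(k)\ge D/10$, the monotonicity of $A(k)\Delta_k$ gives $\Delta_k\le5\Delta_{k_1}$. Otherwise $A(k+1)\le2A(k)<D/5$. Then $c_k\ge A(k+1)$, and \eqref{delta} gives $\Delta_{k+1}\ge u_k>\Delta_k$. By downward induction $\Delta_k\le5\Delta_{k_1}$ in all cases, and \eqref{small} is proved.

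\emph{Step 3: conclusion.}
Stirling's formula gives
\[
H=\frac{(2n-2m+2)!\,(2m+1)!}{(n+2)!\,(n+1)!}
\asymp\frac{m+1}n\,\frac{\binom{2n-2m}{n-m}\binom{2m}m}{\binom nm^2}
\asymp\sqrt{\frac{m+1}n}\ \frac{4^n}{n\binom nm^2}.
\]
By \eqref{large} and \eqref{small}, $B_{n,d}^2\gtrsim H\sqrt{n/(m+1)}\big/(t\log^2t)\asymp\Theta^2$.\qed

\section{The stability of the new weights}\label{sec_proofs}

We begin with the Christoffel weights, for which the argument is shorter.

\subsection{The Christoffel weights}

\pf{Theorem \ref{thm_general}}
Here $Q=\sum_{i\le m}p_i^2$ is positive on the real line and has degree $2m$, so only the upper bounds need proof. The numbers $|w_k|$ are the diagonal entries of an orthogonal projection, and so $|w_k|\le1$.

Fix $x\in(x_j,x_{j+1})$. For a rational function $R$ with simple poles, let $\|R\|$ be the sum of the absolute values of its residues. Every $p\in\cP_m$ satisfies $p(x)^2\le Q(x)\sum_k|\lambda_k|p(x_k)^2$. Hence, if $R$ is a constant multiple of $p^2/\ell$ and $R(x)=1$, then $|\ell(x)|/Q(x)\le\|R\|$ and
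\begin{equation}\label{test}
L(x)\le\|R\|\sum_{k=0}^n\frac1{|x-x_k|}.
\end{equation}

We now construct such an $R$. Let $X'$ be the set of nodes other than $x_j$ and $x_{j+1}$, and let $B'$ be the maximum of $|p(x)|$ over the $p\in\cP_{d-2}$ bounded by one on $X'$. By linear programming duality, there is a set $V\subset X'$ of $d-1$ nodes whose Lagrange polynomials take values $c_v$ at $x$ with $\sum_{v\in V}|c_v|=B'$. For each node $v$ put $E_v(z):=(x-v)/(z-v)$. Partial fractions give
\[
\prod_{v\in V}E_v=\sum_{v\in V}c_vE_v.
\]
The set $X'\setminus V$ has $2m$ points. Let $v_1<v_2<\cdots$ be those to the right of $x$, and put
\[
R_+:=\prod_{i\text{ odd}}E_{v_i}\Big/\prod_{i\text{ even}}E_{v_i}.
\]
The zeros and poles of $R_+$ interlace, starting with a pole. Therefore the coefficients of the terms $1/(v_i-z)$ in its partial fraction expansion are positive, and the constant term is nonnegative. As $R_+(x)=1$, the function $R_+$ is a convex combination of $1$ and the $E_{v_i}$. Define $R_-$ in the same way from the points to the left of $x$, numbered outwards. Then
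\[
R:=E_{x_j}E_{x_{j+1}}R_-R_+\prod_{v\in V}E_v
\]
satisfies $R(x)=1$ and is a multiple of $p^2/\ell$, where the zeros of $p\in\cP_m$ are the even-numbered points.

Expanding the product, we write $R$ as a combination of functions $\prod_{v\in T}E_v$, with coefficients whose absolute values add up to $B'$. Each set $T$ consists of $x_j$, $x_{j+1}$ and at most three other nodes, of which at most two lie on either side of $x$. The residue of such a function at $v\in T$ has absolute value
\begin{equation}\label{residue}
|x-v|\prod_{v'\in T\setminus\{v\}}\frac{|x-v'|}{|v-v'|}.
\end{equation}
Let $\tau$ be the smallest gap, $\tau_j:=x_{j+1}-x_j\le\rho\tau$ and $\omega:=(x-x_j)(x_{j+1}-x)$. By symmetry we may assume $v>x$, and then the factors with $v'<x_j$ are at most one. If $v=x_{j+1}$, then \eqref{residue} is at most $(\omega/\tau_j)(2\tau_j/\tau)^2\le4\rho\omega/\tau$. If $v>x_{j+1}$, it is at most
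\[
\frac{\omega\,(v-x)}{(v-x_j)(v-x_{j+1})}\cdot\frac{2(v-x)}\tau\le\frac{4\rho\omega}\tau.
\]
Thus $\|R\|\le20\rho\omega B'/\tau$. We also have
\[
\omega\sum_k\frac1{|x-x_k|}\le\tau_j+\frac{\tau_j^2(1+\log n)}{2\tau}\le\frac{\rho^2\tau(3+\log n)}2,
\]
and \eqref{test} gives $L(x)\le10\rho^3(3+\log n)B'$.

It remains to bound $B'$. Rescale so that $x_n-x_0=1$, and let $p\in\cP_{d-2}$ be bounded by one on $X'$. The polynomial $P(z):=(z-x_j)(z-x_{j+1})p(z)$ is bounded by one at all nodes, and $p(x)$ is its divided difference at $x_j,x_{j+1},x$. Two applications of Markov's inequality give $|p(x)|\le\frac12\|P''\|_\infty\le2d^4B_{\bx,d}$. Finally, every point of $[x_0,x_n]$ is within $2\rho/n$ of $X'$, so Markov's inequality gives $\|p\|_\infty\le1+(4\rho d^2/n)\|p\|_\infty$. Hence $B'\le2$ if $8\rho d^2\le n$.\qed

\subsection{The Krawtchouk weights}

From now on $x_k=k$ and \eqref{setting} holds, so that $\nu=N-2m\ge0$. Let $\phi(x)$ be the coefficient of $z^m$ in $(1-z)^x(1+z)^{N-x}$, divided by $\binom Nm$. This is the Krawtchouk polynomial of degree $m$ \cite[Section 9.11]{KLS}. It is orthogonal to $\cP_{m-1}$ for the weights $\binom Nk$, and it satisfies $\phi(0)=1$, $\phi(N-x)=(-1)^m\phi(x)$ and
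\begin{gather}
(N-x)\phi(x+1)+x\phi(x-1)=\nu\phi(x),\label{diff}\\
\sum_{k=0}^N\binom Nk\phi(k)z^k=(1-z)^m(1+z)^{N-m}.\label{gen}
\end{gather}
In particular it extends the sequence \eqref{rec}. Let $z_1$ be its smallest zero, and define
\[
Q(x):=\frac{(n-x)\phi(x)^2+x\phi(x-1)^2}n,\qquad Y(x):=\binom Nx\phi(x)^2.
\]
Then
\[
U(x)=\binom nxQ(x)=Y(x)+Y(x-1),
\]
so the weights \eqref{weights} are $(-1)^kU(k)$. Note that $Q(n-x)=Q(x)$ and that $Y\ge0$ on $[-1,n]$.

\begin{lemma}\label{lem_positive}
We have $z_1\ge1$, $\deg Q\le2m$ and $Q>0$ on the real line.
\end{lemma}

\pf{Lemma \ref{lem_positive}}
The terms of degree $2m+1$ in $Q$ cancel. Since $\phi>0$ on $(-\infty,0]$, equation \eqref{diff} gives
\[
(N-x)\phi(x+1)\ge|x|\,\phi(x-1)>0\qquad\text{for }x<0.
\]
Hence $z_1\ge1$. By the concavity of $\log\phi$, for $x<0$ we also have
\[
(n-x)\phi(x)^2>(N-x)\phi(x+1)\phi(x-1)\ge|x|\,\phi(x-1)^2,
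\]
that is, $Q(x)>0$. Clearly $Q(0)=1$. If $Q(x)=0$ with $0<x<n$, then $\phi(x)=\phi(x-1)=0$. Repeated use of \eqref{diff} then produces a zero of $\phi$ smaller than one, which is impossible. The range $x\ge n$ follows by symmetry.\qed

\begin{lemma}\label{lem_moment}
We have $\phi(-1)\lesssim\sqrt{n/t}$, $\Theta\gtrsim\log(1+t)$ and
\[
\sum_{k=0}^n\frac{U(k)}{k+1}\lesssim\Theta\log(1+t).
\]
If $t\le26$, then also $\phi(-1)\gtrsim\sqrt n$.
\end{lemma}

\pf{Lemma \ref{lem_moment}}
Multiplying the ratios of consecutive binomial coefficients gives
\begin{equation}\label{tail}
\binom n{j-i}\le\binom nj\exp\Big(-\frac{i(n-2j)+i^2}n\Big)\qquad(0\le i\le j\le n/2).
\end{equation}
By definition $\phi(-1)=\sum_{j\le m}\binom nj\big/\binom Nm$, and $\binom nm\le2\binom Nm$. So \eqref{tail} with $j=m$ gives $\phi(-1)\lesssim\min\{n/d,\sqrt n\}\asymp\sqrt{n/t}$. If $t\le26$, the central limit theorem gives $\sum_{j\le m}\binom nj\gtrsim2^n$, and then $\phi(-1)\gtrsim\sqrt n$. Taking $j=\lfloor n/2\rfloor$ in \eqref{tail} gives $\binom nm\lesssim2^nn^{-1/2}e^{-t/4}$, which implies the bound on $\Theta$.

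Finally, $(\phi(x)-\phi(-1))/(x+1)$ has degree less than $m$. Orthogonality and \eqref{gen} show that
\[
\sum_{k=0}^N\frac{Y(k)}{k+1}=\phi(-1)\int_0^1(1-z)^m(1+z)^{N-m}\,dz\le\phi(-1)\,\frac{2^n}{n\binom Nm},
\]
where we extended the integral to $[-1,1]$. The right-hand side is $O(\Theta\log(1+t))$, and $\sum_kU(k)/(k+1)$ is at most twice the left-hand side.\qed

\medskip
We control $U$ by means of a discrete Sonin function, like $F$ in Section \ref{sec_lower}. Quadratic forms of this type are a classical tool for three-term recurrences; see \cite{DN} and \cite{Krasikov}. Put $a(x):=\sqrt{x(n-x)}$ and
\[
G(x):=x\binom Nx\big[(n-x)\phi(x)^2+x\phi(x-1)^2-\nu\phi(x)\phi(x-1)\big].
\]
Since $x\binom Nx=(n-x)\binom N{x-1}$, the first two terms add up to $a(x)^2U(x)$, and the last has absolute value $\nu a(x)\sqrt{Y(x)Y(x-1)}$. Thus
\begin{equation}\label{GU}
|G(x)-a(x)^2U(x)|\le\tfrac12\nu a(x)U(x)\qquad(0\le x\le n).
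\end{equation}
Equation \eqref{diff} gives
\begin{align}
G(x)&=x\binom Nx\big[(n-x)\phi(x)^2-(N-x)\phi(x+1)\phi(x-1)\big],\label{turan}\\
G(x+1)&=(N-x)\binom Nx\big[(x+1)\phi(x)^2-x\phi(x+1)\phi(x-1)\big],\nonumber
\end{align}
and subtracting we obtain
\begin{equation}\label{sonin}
G(x+1)-G(x)=(N-2x)Y(x).
\end{equation}

The last two lemmas bound the Lebesgue function away from the endpoints and near them.

\begin{lemma}\label{lem_interior}
There is an absolute constant $C_0$ such that, for $C_0t\le x\le n/2$,
\[
L(x)\le\Big(1+O\big((t/x)^{1/4}\big)\Big)\Big(\frac2\pi\log x+O(1)\Big).
\]
\end{lemma}

\pf{Lemma \ref{lem_interior}}
We take $C_0\ge100$, so that $n\ge200t$. The implied constants below do not depend on $C_0$.

\emph{Step 1: the size of the weights.}
Let $k$ be an integer with $8t\le k\le n/2$. Since $a(k)^2\ge nk/2$ and $\nu^2\le nt$, inequality \eqref{GU} gives
\begin{equation}\label{close}
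\Big|\frac{G(k)}{a(k)^2U(k)}-1\Big|\le\sqrt{\frac t{2k}}\le\frac14.
\end{equation}
By \eqref{sonin}, $|G(k\pm1)-G(k)|\le nU(k)\le3G(k)/k$, and
\[
G(k+1)-G(k-1)=(n-2k)U(k)+Y(k-1)-Y(k).
\]
Therefore
\[
\log\frac{G(k+1)}{G(k-1)}=\frac{n-2k}{k(n-k)}+O\Big(\frac{t^{1/2}}{k^{3/2}}\Big)
=\log\frac{a(k+1)}{a(k-1)}+O\Big(\frac{t^{1/2}}{k^{3/2}}\Big).
\]
We add these relations in steps of two from $k$ up to $\lfloor n/2\rfloor$. A final single step, if needed, changes $\log(G/a)$ by $O(1/n)$. Let $\kappa$ be the value of $G/a$ at $\lfloor n/2\rfloor$. Using \eqref{close} once more, we obtain
\begin{equation}\label{arcsine}
U(n-k)=U(k)=\frac\kappa{a(k)}\exp\big(O(\sqrt{t/k})\big)\qquad(8t\le k\le n/2).
\end{equation}
Let $K:=\lceil8t\rceil$. From $G(0)=0$ and \eqref{sonin} we get $\frac n2\sum_{k<K}Y(k)\le G(K)\lesssim\kappa\sqrt{nt}$, and so
\begin{equation}\label{mass}
\sum_{k<K}U(k)\lesssim\kappa\sqrt{t/n}.
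\end{equation}

\emph{Step 2: the numerator of $L$.}
Put $u:=\kappa/a(x)$ and $\eta:=\sqrt{t/x}$. By \eqref{arcsine},
\begin{equation}\label{window}
U(k)=u\Big(1+O\Big(\eta+\frac{|k-x|}x\Big)\Big)\qquad\text{for }|k-x|\le x/2.
\end{equation}
For the other $k$ we have $|k-x|\ge(x+k)/5$. By symmetry, \eqref{arcsine} and \eqref{mass},
\begin{equation}\label{far}
\sum_{|k-x|>x/2}\frac{U(k)}{|k-x|}\lesssim\frac\kappa{\sqrt n}\Big(\frac{\sqrt t}x+\sum_{k\ge1}\frac1{\sqrt k\,(x+k)}\Big)\lesssim u.
\end{equation}
Since $\sum_{|k-x|\le x/2}|\sinc(x-k)|\le\frac2\pi\log x+O(1)$, it follows that
\begin{equation}\label{numerator}
\sum_{k=0}^nU(k)|\sinc(x-k)|\le u\,(1+O(\eta))\Big(\frac2\pi\log x+O(1)\Big).
\end{equation}

\emph{Step 3: the denominator of $L$.}
Let $J:=\lceil1/\eta\rceil$, $k_-:=\lfloor x\rfloor-J$ and $k_+:=\lfloor x\rfloor+1+J$. Then $J+1\le x/2$ and $(J+1)/x\lesssim\eta$. The series $\sum_{k\in\mathbb Z}\sinc(x-k)=1$ has alternating tails, so \eqref{window} gives
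\[
\sum_{k=k_-}^{k_+}U(k)\sinc(x-k)=u\big(1+O(1/J)+O(\eta\log J)\big).
\]
For the terms with $k>k_+$ we use $U(k)=Y(k)+Y(k-1)$:
\[
\sum_{k>k_+}\frac{(-1)^kU(k)}{x-k}=\frac{(-1)^{k_++1}Y(k_+)}{x-k_+-1}-\sum_{k>k_+}\frac{(-1)^kY(k)}{(x-k)(x-k-1)}.
\]
As $0\le Y(k)\le U(k)$, this is $O(u/J)$ by \eqref{window} and \eqref{far}. The terms with $k<k_-$ are treated in the same way. By \eqref{sampling}, $U(x)=u(1+O(\sqrt\eta))$. We choose $C_0$ so large that this error term is at most $1/2$, and divide \eqref{numerator} by $U(x)$.\qed

\begin{lemma}\label{lem_ends}
If $0<x\le\min\{C_0t,\,n/2\}$, then $L(x)\lesssim\Theta$.
\end{lemma}

\pf{Lemma \ref{lem_ends}}
The constant $C_0$ is now fixed. We may assume that $n$ is large, since this excludes only finitely many pairs $(n,d)$. Then $\binom Ns\asymp n^s$ for $-\frac12\le s\le26C_0+2$. Lemmas \ref{lem_zeros}, \ref{lem_positive} and \ref{lem_moment} give
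\begin{equation}\label{start}
Y(s)\asymp n^s\phi(-1)^{-2s}\gtrsim t^s\qquad\text{for }0\le s\le\min\{4,\,z_1-\tfrac12\}.
\end{equation}
If $x\le\frac12$, then $|\sinc(x-k)|\le4x/(k+1)$ for $k\ge1$. As $U(0)=1$, equation \eqref{sampling}, Lemma \ref{lem_moment} and \eqref{start} yield
\[
L(x)\lesssim t^{-x}\big(1+x\,\Theta\log(1+t)\big)\lesssim\Theta.
\]
If $x\ge\frac12$, then $|\sinc(x-k)|\lesssim x/(k+1)$ for all $k$. By Lemma \ref{lem_moment} it suffices to prove that
\begin{equation}\label{goal}
U(x)\gtrsim x\log(1+t).
\end{equation}

\emph{Case 1: $\nu^2\ge16N$.}
We have $\phi(1)=\nu/N$. If $1\le k\le4$ and $\phi(k)\ge\frac\nu{2N}\phi(k-1)>0$, then \eqref{diff} gives
\[
(N-k)\phi(k+1)\ge(\nu-8N/\nu)\,\phi(k)\ge\tfrac\nu2\,\phi(k).
\]
Hence $\phi(0),\dots,\phi(5)$ are positive, and $z_1>5$ by Lemma \ref{lem_zeros}. For $\frac12\le x\le4$, the bound \eqref{goal} now follows from \eqref{start}.

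For $x\ge4$ let $\xi:=x-\lfloor x\rfloor$. By \eqref{turan} and the concavity of $\log\phi$ we have $G(\xi)\ge0$. All the increments \eqref{sonin} from $\xi$ to $x$ are nonnegative, and so
\[
G(x)\ge(N-8)\,Y(\xi+3)\gtrsim nt^3.
\]
On the other hand, \eqref{GU} gives $G(x)\lesssim(a(x)^2+\nu^2)U(x)\lesssim nt\,U(x)$. Thus $U(x)\gtrsim t^2$, which implies \eqref{goal}.

\emph{Case 2: $\nu^2<16N$.}
Now $t\le26$ and $x\le26C_0$, so we only need $U(x)\gtrsim1$. For $\frac12\le x\le1$, Lemmas \ref{lem_zeros} and \ref{lem_moment} give
\[
U(x)\ge Y(x-1)\asymp n^{x-1}\phi(-1)^{2(1-x)}\gtrsim1.
\]
For $1\le x\le\frac32$ we have $U(x)\ge Y(x-1)\gtrsim1$ by \eqref{start}. For $\frac12\le s\le26C_0$, equation \eqref{diff} gives $\phi(s-1)^2\lesssim n\phi(s)^2+n^2\phi(s+1)^2$. Multiplying by $n^{s-1}$ we get $Y(s-1)\lesssim Y(s)+Y(s+1)$, and hence $U(s)\lesssim U(s+1)$. A bounded number of such steps leads from $[\frac12,\frac32]$ to $x$.\qed

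\pf{Theorem \ref{thm_main}}
By Lemma \ref{lem_positive}, the Krawtchouk weights are admissible and exact of degree $n-2m=d$, and there are no real poles. The lower bounds follow from Theorems \ref{thm_log} and \ref{thm_B} and from $B_{n,d}\le\Lambda^*_{n,d}$.

For the upper bound it suffices, by symmetry, to consider $0<x\le n/2$. If $x\le C_0t$, then $L(x)\lesssim\Theta$ by Lemma \ref{lem_ends}. If $C_0t\le x\le t^2$, then $L(x)\lesssim\log(1+t)\lesssim\Theta$ by Lemmas \ref{lem_interior} and \ref{lem_moment}. In the remaining case $(t/x)^{1/4}\log x\le x^{-1/8}\log x\lesssim1$, and Lemma \ref{lem_interior} gives $L(x)\le\frac2\pi\log n+O(1)$.

Finally, let $n-d$ be odd, and let $Q\in\cP_{n-d}$ be positive on $[0,n]$ with Lebesgue constant $\Lambda$. The inequality $\sum_k|\ell_k(x)|Q(k)\le\Lambda Q(x)$ on $[0,n]$ is preserved by the reflection $x\mapsto n-x$ and by addition. It therefore holds for $Q(x)+Q(n-x)$, which has degree at most $n-d-1$. This shows that $\Lambda^*_{n,d+1}\le\Lambda^*_{n,d}$, and the opposite inequality is obvious.\qed

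\end{document}
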